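\documentclass{article}
\usepackage{amsmath,amssymb,mathrsfs}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\newtheorem{assump}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathscr{X}}
\newcommand{\U}{\mathscr{U}}
\newcommand{\N}{\mathscr{N}}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}

\begin{center}
{\huge Large-Scale Optimal Trading and the\\[3pt]
Fair Internalization Premium\\[6pt] in Finite Markov Order Books}\\
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{15pt}
\noindent\textbf{Abstract.} We solve the long-horizon problem of a
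risk-neutral trader, with a quadratic cost on terminal inventory, in any
discrete-time order book that has finitely many communicating shapes, is
buy--sell symmetric, and does not depend on the price level. The attainable
pairs of trading rate and price drift form a polygon $K$. If $K$ has an
interior, the value over $T$ steps, for positions of order $T$, is given by
a closed formula up to $O(T)$. Starting flat, the trader earns
$T^2/(4\mathcal A)+O(T)$, where $\mathcal A$ is the area of a sector of the
polar of $K$. If $K$ is a segment and the terminal cost exceeds the
permanent impact, liquidation below capacity converges to the
Almgren--Chriss problem. Whenever the trader can give the price a drift,
the right to internalize puts the book in the first case, at any fixed
premium. If the regular trader is in the second case with impact
$\lambda>0$, and the terminal cost is steep enough, the critical premium
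per share is $\lambda$ times the largest position that can be reached and
unwound in time. In Li's Binomial book, with a spread cap in place of the
bounds on price and inventory and with a positive terminal cost, the
break-even premium is of exact order $T$.

\section{Introduction}

\subsection{Overview}

Optimal trading is studied at two scales. At the scale of a day, Almgren and
Chriss (2000) postulate a linear permanent impact and a convex execution
cost, and obtain a variational problem for the trading curve. At the scale
of single events, the book is a system of queues, as in Cont, Stoikov and
Talreja (2010), Cont and de Larrard (2013), and Huang, Lehalle and Rosenbaum
(2015). There, impact comes from consuming the queues. Control problems in
such books are treated by dynamic programming and solved numerically; see
Li (2014), Abergel, Hur\'e and Pham (2020), and Lehalle, Mounjid and
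Rosenbaum (2021).

Several works connect the two scales. Horst and Paulsen (2017) prove a law
of large numbers for an uncontrolled book. Bayraktar and Ludkovski (2014)
and Gu\'eant and Lehalle (2015) obtain fluid limits of liquidation with
limit orders, when the reference price does not respond to the trader.
Noble, Rosenbaum and Souilmi (2026) simulate the impact of large orders in
queue-reactive books. In reduced-form models, Huberman and Stanzl (2004)
and Gatheral (2010) show that nonlinear permanent impact allows profitable
round trips. Lee (2026) builds such trips from flows with zero net volume
and nonzero mean impact, and Tsaknaki, Macr\`i and Lillo (2026) find them by
reinforcement learning. We know of no result that identifies the
large-scale value and optimal strategy in a general book whose prices are
moved by the trader's own orders.

Li (2014) raises a question that requires such a result. That paper compares
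a regular trader with an \emph{internalizer}. When an incoming order is
about to improve the quote, the internalizer may trade at the old quote, for
a premium $\epsilon$ per share, without moving the price. Li asks for a fair
value of $\epsilon$ and explores the advantage numerically over ten dates.
The worth of avoiding impact depends on everything the trader does later,
so the question involves both scales.

\subsection{This paper}

Section 2 describes the books, and Section 3 states the trading problem and
defines the polygon $K$. Section 4 analyzes strategies that switch between
stationary policies. Section 5 solves the trading problem, and Section 6
prices internalization. Under Assumption \ref{as}, the contributions are the
following.

(1) A \textbf{closed formula} gives the value in every book for which $K$
has an interior. From inventory $z$, with terminal cost $\eta I_T^2/2$, it is
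\[
\inf_{a>-\eta}\Big\{\frac{az^2}{2}+\frac{T^2}{2\int_{-\eta}^aH(s)^{-2}ds}\Big\}
+O(T+|z|),
\]
where $H(a)$ is the largest long-run average of the price change plus $a$
times the signed volume (Theorem \ref{main}). The main term is homogeneous
of degree two in $(T,z)$.

(2) An \textbf{explicit strategy} attains this value. It runs through a fixed
list of stationary policies, using each at most once. Its planned
price--inventory curve is an arc of the polar of $K$, up to reflection,
dilation and translation.

(3) The \textbf{Almgren--Chriss problem} is the limit in the remaining books,
for liquidation below capacity and $\eta$ above the permanent impact. Its
impact and execution cost are computed from the event probabilities
(Theorem \ref{ac}).

(4) The \textbf{internalization premium} must grow linearly with the horizon
to offset the internalizer's advantage. We find the exact coefficient for
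the books in (3), when impact is positive and $\eta$ is large enough
(Theorem \ref{prem}). We find the order of growth for Li's Binomial book
with a spread cap, when $\eta>0$ (Theorem \ref{bin}).

Some ingredients are classical. Stationary frequencies and their dual
functions come from average-reward decision theory (Puterman, 1994).
Averaging over a fast controlled chain appears in Altman and Gaitsgory
(1993), and corrected test functions in Evans (1989). The limiting curves
are those of Busemann's (1947) isoperimetric problem in a normed plane.
Kl\"ock, Schied and Sun (2017) showed, in an Almgren--Chriss model with a
dark pool, that off-book trades without full permanent impact allow
manipulation over long horizons. That mechanism is also at work in (4).

We treat one asset and finitely many shapes. Li's continuous-time model
with Brownian queues is not covered.

\section{The order book dynamics}

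\subsection{Illustration: the Binomial book}\label{binom}

Our running example is adapted from Li (2014, Section 6.3). Fix integers
$1\le\Delta<\bar q$ and $\bar s\ge3$, and a number $0<\theta<1/2$. The shape
of the book is $x=(q^a,q^b,s,\iota)$. Here $q^a,q^b\in\{1,\dots,\bar q\}$ are
the best queues, $s\in\{1,\dots,\bar s\}$ is the spread, and
$\iota\in\{0,a,b\}$ signals an incoming order. Each deeper level holds
$\Delta$ shares. A step has four stages.

(1) If $\iota=a$, a sell order of $\Delta$ shares arrives one tick below the
ask. The trader may take it, which leaves the book as it was. Otherwise it
stands as the new best queue, and the displaced queue is reset to $\Delta$.
An internalizer who lets it stand may also buy any number of the $q^a$
displaced shares, at the old ask plus $\epsilon$. The case $\iota=b$ is the
mirror image.

(2) The trader buys and sells from the best quotes outward, keeping
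$s\le\bar s$. A \emph{switching} trader takes only whole queues. A
\emph{mixed} trader takes any whole number of shares.

(3) The best queues change independently by $\pm1$, with equal
probabilities. An emptied queue moves its quote one tick outward and is
replaced by $\Delta$. A move above $\bar q$ is cancelled. So are the
depletions, if they would make $s>\bar s$.

(4) If $s\ge2$, the new signal is $a$ or $b$ with probability $\theta$ each.
In all other cases it is $0$.

Li confines the prices and the inventory to fixed intervals. We remove both
bounds and cap the spread instead.

\subsection{Mathematical formulation}

A \emph{book} consists of a finite set $\X$ of shapes, finite nonempty
action sets $\U(x)$, and a finitely supported law for each pair $(x,u)$.
If action $u_t$ is taken in shape $X_t$, an outcome
$(X_{t+1},v_{t+1},m_{t+1},f_{t+1})$ is drawn from the law of $(X_t,u_t)$.
The \textbf{inventory}, \textbf{mid price} and \textbf{cash} then move by
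\begin{equation}\label{dyn}
I_{t+1}=I_t+v_{t+1},\quad P_{t+1}=P_t+m_{t+1},\quad
W_{t+1}=W_t-P_tv_{t+1}-f_{t+1}.
\end{equation}
Thus $f$ collects the spread and the fees. The shape may record several
levels, the trader's resting or hidden orders, and a finite memory of past
events. It does not record $P_t$ or $I_t$. A \emph{strategy} chooses actions
from the past, possibly at random. We write $\E_{x,u}$ for the expectation
over one outcome $(X',v,m,f)$.

\begin{assump}\label{as}
(1) Every shape can be reached from every other with positive probability,
under some strategy.\\
(2) There is an involution $(x,u)\mapsto(x^*,u^*)$ of the shapes and actions
that carries the law of $(X',v,m,f)$ to that of $(X'^*,-v,-m,f)$.\\
(3) Some stationary policy has an invariant law under which $v$ has positive
mean.
\end{assump}

This assumption is in force throughout. In the Binomial book, let $\X$ be
the set of shapes reachable from $x_0=(\Delta+1,\Delta+1,\bar s,0)$. From any
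shape, with positive probability no queue falls while incoming orders reduce
the spread to one tick. The trader can then take both best queues and
continue until $s=\bar s$, after which $x_0$ has positive probability. This
gives (1), and (2) is clear. For (3), let all incoming orders stand, never
sell, and buy at each step until $s=\bar s$. We call this the \emph{pushing
policy}. Under it the bid never falls, and rises at rate $\theta$.

\subsection{Internalization}

\begin{defn}\label{int}
Let a book, called regular, be given. Let $\mathscr J(x,u)$ be finite sets of
real numbers containing $0$, not all equal to $\{0\}$, with
$\mathscr J(x^*,u^*)=-\mathscr J(x,u)$. The internalizer's book has actions
$(u,k)$ with $k\in\mathscr J(x,u)$. Its outcome is
\[
(X',\ v+k,\ m,\ f+f'(x,u,k)+\epsilon|k|),
\]
where $(X',v,m,f)$ is the outcome of $u$. The function $f'$ is invariant
under the mirror map and vanishes at $k=0$.
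\end{defn}

Internalized shares affect neither the shape nor the price. The
internalizer's book again satisfies Assumption \ref{as}. Superscripts
$reg$ and $int$ distinguish the two books.

\section{The optimal trading problem}

\subsection{The goal of trading}

Fix $\eta\ge0$. The reward is the change in $W+PI$, less a terminal cost.
By \eqref{dyn} it equals
\begin{equation}\label{rew}
\xi_T=\sum_{t<T}\big(I_tm_{t+1}+v_{t+1}m_{t+1}-f_{t+1}\big)-\frac\eta2I_T^2.
\end{equation}

\begin{problem}
For $X_0=x$, $I_0=z\in\mathbb R$ and an integer $T\ge1$, find
$V_T(x,z)=\sup\E[\xi_T]$, the supremum being over all strategies.
\end{problem}

Constants $C$, and those in $O(\cdot)$, do not depend on $T$, $x$, $z$ or the
strategy. They may depend on the book and on the parameters held fixed in a
statement. Since $|I_t|\le|z|+CT$, a further terminal term of size
$O(1+|I_T|)$ changes the value by $O(T+|z|)$. To this accuracy, $\eta=0$ is
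the criterion of Li's implementation, which values inventory near the last
quote. The choice $\eta=1/\Delta$ describes a final market order, exempt from
the spread cap, that closes the position in the Binomial book.

\subsection{The impact polygon}

Let $\N$ be the polytope of probability vectors $\nu$ on pairs $(x,u)$ with
\begin{equation}\label{bal}
\sum_u\nu(y,u)=\sum_{x,u}\nu(x,u)\,\mathbb P_{x,u}(X'=y),\qquad y\in\X.
\end{equation}
For a function $g$ of the shape, action and outcome of one step, put
$\nu(g)=\sum\nu(x,u)\E_{x,u}[g]$. Its value on the step from $t$ to $t+1$
is written $g_{t+1}$.

\begin{defn}
The impact polygon is $K=\{(\nu(v),\nu(m)):\nu\in\N\}$. Set
\[
H(a)=\max_{\nu\in\N}\nu(m+av),\qquad \bar v=\max_{\nu\in\N}\nu(v).
\]
The book is nonlinear if $K$ has an interior, and linear otherwise.
\end{defn}

We have $K=-K$ and $\bar v>0$. In a linear book, therefore,
$K=\{(r,\lambda r):|r|\le\bar v\}$ for a unique $\lambda$, its \emph{impact}.
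The function $H$ is convex with finitely many affine pieces. The condition
$H(0)>0$ says that the trader can give the price a drift.

\begin{lem}\label{dual}
Let $r=\max_{\N}\nu(g)$. There is a function $b$ on $\X$, called a corrector
of $g$, such that
\[
\E_{x,u}[g+b(X')-b(x)]\le r\quad\text{for all }(x,u).
\]
Under any strategy there is a random variable $D\ge0$ with $\E D^2\le CT$ and
$\sum_{s<j\le t}g_j\le r(t-s)+D$ for all $0\le s\le t\le T$.
\end{lem}
\pf The first claim is linear programming duality, with $b$ the multiplier
of \eqref{bal}. It shows that $\sum_{j\le t}g_j+b(X_t)-rt$ is a
supermartingale with bounded increments. Let $M$ be its martingale part,
with $M_0=0$. Take $D=2\max_{t\le T}|M_t|+2\max|b|$ and apply Doob's
inequality. \eop

\begin{prop}\label{lin}
(1) A book is linear with impact $\lambda$ if and only if some function $b$
satisfies
\begin{equation}\label{mart}
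\E_{x,u}[m-\lambda v+b(X')-b(x)]=0\quad\text{for all }(x,u).
\end{equation}
(2) Suppose $H(0)>0$. If two actions in some shape give the same law of
$(X',m)$ and different means of $v$, the book is nonlinear. In particular,
the internalizer's book is nonlinear whenever $H^{reg}(0)>0$.
\end{prop}
\pf (1) Averaging \eqref{mart} gives $\nu(m)=\lambda\nu(v)$ on $\N$.
Conversely, in a linear book a corrector of $m-\lambda v$ gives \eqref{mart}
with ``$\le$''. Choosing actions uniformly at random makes $X$ irreducible,
so some $\nu\in\N$ charges every pair. The left side of \eqref{mart} has
mean zero under this $\nu$, and hence vanishes everywhere.

(2) In a linear book, \eqref{mart} for the two actions would give
$\lambda=0$, and so $H(0)=0$. \eop

Condition \eqref{mart} says that $P_t+b(X_t)-\lambda I_t$ is a martingale
under every strategy. The quantity $P+b(X)$ is a controlled analogue of the
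micro-price of Stoikov (2018).

\section{Switching between stationary policies}

Each vertex $\nu$ of $\N$ defines a \emph{basic policy}. In a shape charged
by $\nu$, it draws the action from $\nu(\cdot\,|\,x)$. Elsewhere it draws the
action uniformly. The charged shapes form a union of recurrent classes, and
there is only one class because $\nu$ is a vertex. By Assumption
\ref{as}(1), this class is reached from every shape. Hence, for each $g$,
the Poisson equation
\[
\beta(x)=\E[g+\beta(X')\,|\,x]-\nu(g)
\]
of this policy has a solution.

A \emph{schedule} with $J$ pieces uses basic policies on $J$ consecutive
deterministic time intervals. Let $\nu_t$ be the vertex in use at time $t$,
and let $z_t=z+\sum_{s<t}\nu_s(v)$ be the planned inventory.

\begin{lem}\label{sched}
(1) For fixed $g$ and $t\le T$, the sum $\sum_{s<t}(g_{s+1}-\nu_s(g))$ has
mean $O(J)$ and $L^4$ norm $O(J+\sqrt T)$.\\
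(2) If $J$ is bounded by a constant, then
\[
\E[\xi_T]=\sum_{t<T}z_t\nu_t(m)-\frac\eta2z_T^2+O(T+|z|).
\]
\end{lem}
\pf Let $\beta_s$ solve the Poisson equation for $\nu_s$. Then
\[
g_{s+1}=\nu_s(g)+(M_{s+1}-M_s)+\beta_s(X_s)-\beta_s(X_{s+1}),
\]
where $M$ is a martingale with bounded increments. The last two terms
telescope on each piece, and Burkholder's inequality gives (1).

For (2), take $g=m$, multiply by $I_s$ and sum. The martingale terms have
mean zero. The terms in $\beta$ total $O(T+|z|)$, by summation by parts.
Finally, (1) with $g=v$ gives $\E I_t=z_t+O(1)$ and
$\E I_T^2=z_T^2+O(T+|z|)$. \eop

\section{Solving the optimal trading problem}

\subsection{Nonlinear books}

In a nonlinear book the origin is interior to $K$, so
$H(a)\ge(1+|a|)/C$. Define
\begin{equation}\label{w}
G(a)=\int_{-\eta}^a\frac{ds}{H(s)^2},\qquad
w(T,z)=\inf_{a>-\eta}\Big\{\frac{az^2}2+\frac{T^2}{2G(a)}\Big\}.
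\end{equation}
Note that $G(\infty)<\infty$. For $z\ne0$ the expression in braces tends to
infinity at both ends. It therefore has a minimizer $a_0$, and
differentiation gives $G(a_0)H(a_0)=T/|z|$. For $z=0$ put $a_0=\infty$. In
both cases define a constant $R$ and a function $a(t)$, decreasing from
$a_0$ to $-\eta$, by
\begin{equation}\label{clock}
R=\frac T{G(a_0)},\qquad G(a(t))=\frac{T-t}R,\qquad 0\le t\le T.
\end{equation}
For each affine piece of $H$, fix a vertex of $\N$ that attains the maximum
on that piece.

\begin{thm}\label{main}
In a nonlinear book, for all $T\ge1$, $x\in\X$ and $z\in\mathbb R$,
\[
|V_T(x,z)-w(T,z)|\le C(T+|z|).
\]
For $z\ge0$, consider the schedule that uses at time $t$ the vertex of a
piece containing $a(t)$, with $a=\infty$ assigned to the last piece. It is
optimal up to $C(T+|z|)$. For $z\le0$ the same holds for its mirror image.
\end{thm}

The upper bound needs an estimate on how fast a position can grow. Lemma
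\ref{dual} would give it with an error of order $\sqrt T$, which is too
large here.

\begin{lem}\label{speed}
Under any strategy, $\E|I_t|\le|z|+\bar vt+C$.
\end{lem}
\pf Let $\rho(i)=N\log\cosh(i/N)$, where $N\ge\max|v|$. Then
$|i|-N\log2\le\rho(i)\le|i|$, and
\[
0<\rho''(j)\le e^2\rho''(i)\le\frac{2e^2}N\big(1-|\rho'(i)|\big)
\quad\text{for }|j-i|\le N.
\]
Let $b$ be a corrector of $v$. By symmetry, $x\mapsto b(x^*)$ is a corrector
of $-v$. Put
\[
\Psi(x,i)=\rho(i)+\rho'(i)^+b(x)+\rho'(i)^-b(x^*).
\]
Taylor's formula gives
\[
\E_{x,u}[\Psi(X',i+v)]-\Psi(x,i)\le
\bar v|\rho'(i)|+\frac CN\big(1-|\rho'(i)|\big),
\]
with $C$ independent of $N$. Fix $N\ge C/\bar v$. The right side is then at
most $\bar v$, and summing over time proves the claim. \eop

\noindent\textbf{Proof of Theorem \ref{main}.} By symmetry assume $z\ge0$.

\emph{Step 1: the lower bound.} Let $(r(t),\mu(t))\in K$ be the trading rate
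and price drift of the vertex assigned to $a(t)$. Except at finitely many
times,
\[
r=H'(a),\qquad \mu=H(a)-ar,\qquad \dot a=-H(a)^2/R.
\]
Put $z(t)=R/H(a(t))$. Then $z(0)=z$ and $\dot z=r$. Moreover,
\[
z(t)\mu+\frac d{dt}\Big(\frac{az(t)^2}2\Big)
=z(t)H(a)+\frac{\dot a\,z(t)^2}2=\frac R2 .
\]
Since $a(T)=-\eta$, integration gives
\begin{equation}\label{plan}
\int_t^Tz(s)\mu(s)\,ds-\frac\eta2z(T)^2=\frac{a(t)z(t)^2}2+\frac{R(T-t)}2 .
\end{equation}
As $t\downarrow0$ the right side tends to $w(T,z)$. When $z=0$ this uses
$a/H(a)^2\to0$ as $a\to\infty$.

The schedule has at most as many pieces as $H$. Rounding its switching
times to integers changes the planned inventory by $O(1)$ and the left side
of \eqref{plan} by $O(T+z)$. By Lemma \ref{sched}, it earns
$w(T,z)+O(T+z)$.

\emph{Step 2: a test function.} Fix $A>0$ larger than every breakpoint of
$H$. Choose correctors $b_a$ of $m+av$ at $-\eta$, at $A$ and at the
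breakpoints between them, and interpolate linearly. Since $H$ is affine
between these points, $b_a$ is a corrector for every $a\in[-\eta,A]$. It is
bounded and Lipschitz in $a$. Put
\[
\Phi_a(x,i)=\frac{ai^2}2+i^+b_a(x)+i^-b_a(x^*).
\]
The corrector inequality and its mirror image give, for all $x,u,i$,
\begin{equation}\label{one}
\E_{x,u}[\,im+\Phi_a(X',i+v)]-\Phi_a(x,i)\le H(a)|i|+C.
\end{equation}

For integer $t$ let $\alpha_t=\min(a(t),A)$ and
$d_t=\alpha_t-\alpha_{t+1}\ge0$. Let $H_t$ be the minimum of $H$ on
$[\alpha_{t+1},\alpha_t]$. Then
\[
\Phi_{\alpha_{t+1}}(x,i)-\Phi_{\alpha_t}(x,i)\le-\frac{d_ti^2}2+Cd_t|i|,
\qquad H(\alpha_{t+1})\le H_t+Cd_t .
\]
Take any strategy, apply \eqref{one} at time $t$ with $a=\alpha_{t+1}$, and
sum over $t$. We have $\alpha_T=-\eta$, $\sum d_t\le A+\eta$ and
$|I_t|\le z+CT$. Therefore
\begin{equation}\label{up}
\E[\xi_T]\le\frac{\alpha_0z^2}2+
\sum_{t<T}\E\Big[H_t|I_t|-\frac{d_t}2I_t^2\Big]+C(T+z).
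\end{equation}

\emph{Step 3: the upper bound.} Let $\tau$ be the first real time with
$a(\tau)\le A$. For integers $t\ge\tau$, \eqref{clock} gives
$1/R=G(\alpha_t)-G(\alpha_{t+1})\le d_t/H_t^2$. Hence
\[
H_t|I_t|-\frac{d_t}2I_t^2\le\frac{H_t^2}{2d_t}\le\frac R2 .
\]
If $\tau=0$, then $\alpha_0=a_0$, and \eqref{up} is the required bound.

Suppose $\tau>0$. On $[0,\tau]$ we have $r=\bar v$, $z(t)=z+\bar vt$ and
$H(A)=\mu+A\bar v$. For $t+1\le\tau$, Lemma \ref{speed} bounds the summand
in \eqref{up} by $H(A)z(t)+C$. At most one summand remains, and it is at
most $C(T+z)$. Thus, up to $C(T+z)$, the expected reward is at most
\[
\frac{Az^2}2+H(A)\int_0^\tau z(t)\,dt+\frac{R(T-\tau)}2
=\int_0^\tau z(t)\mu(t)\,dt+\frac{Az(\tau)^2}2+\frac{R(T-\tau)}2 .
\]
By \eqref{plan} at times $\tau$ and $0$, the right side equals $w(T,z)$.
\eop

Let $K^\circ=\{(y,i):yr+i\mu\le1\text{ for all }(r,\mu)\in K\}$ be the polar
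of $K$, and let $|\cdot|$ denote area.

\begin{cor}\label{area}
In a nonlinear book,
\[
V_T(x,0)=\frac{T^2}{4\mathcal A_\eta}+O(T),\qquad
\mathcal A_\eta=\big|K^\circ\cap\{i\ge0,\ y\ge-\eta i\}\big| .
\]
As $\eta\to\infty$, the coefficient of $T^2$ decreases to a limit between
$|K|/(2\pi^2)$ and $|K|/16$.
\end{cor}
\pf In the coordinates $y=ai$, the sector is
$\{a\ge-\eta,\ 0\le i\le1/H(a)\}$, with area element $i\,di\,da$. Hence
$\mathcal A_\eta=G(\infty)/2$. It increases to $|K^\circ|/2$. Finally,
$8\le|K||K^\circ|\le\pi^2$ for every origin-symmetric convex body in the
plane, by the inequalities of Mahler and Blaschke--Santal\'o (Schneider,
2014, Chapter 10). \eop

\begin{rmk}\upshape
(1) Put $y(t)=a(t)z(t)$. Then $\dot y=-\mu$, so $y$ is a constant minus the
planned price. The point $(y(t),z(t))$ moves along the boundary of
$RK^\circ$. For $\eta=0$ and $z=0$, the mirror schedule holds a short
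position throughout and lowers the price overall. Li observed this behavior
in simulations.

(2) Spreads and fees do not enter $w$. The order $T$ of the error cannot be
improved, since adding a constant to $f$ shifts $V_T$ by a multiple of $T$.

(3) The function $H$ and the policies come from one parametric linear
program on $\N$. No grid in time, price or inventory is needed.

(4) The quadratic profit is a property of the model, in which the other
participants have finite memory. Corollary \ref{area} measures how much an
optimizer can extract from such a model.
\end{rmk}

\subsection{Linear books}

Let the book be linear, with $\lambda$ and $b$ as in \eqref{mart}. Define the
effective cost of a step and the execution cost function by
\[
\hat f=f-vm+\frac\lambda2v^2-v\,b(X'),\qquad
L(r)=\min\{\nu(\hat f):\nu\in\N,\ \nu(v)=r\}.
\]
The function $L$ is convex and piecewise affine on $[-\bar v,\bar v]$. In the
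next theorem we also allow the usual penalty on inventory.

\begin{thm}\label{ac}
Let the book be linear. Fix $\eta>\lambda$, $\gamma\ge0$ and
$|\zeta|<\bar v$, and let $z=\zeta T$. Then
\[
\sup\E\Big[\xi_T-\gamma\sum_{t<T}(I_t/T)^2\Big]
=-\frac\lambda2z^2+z\,b(x)-T\,\mathcal C(0)+O(T^{2/3}),
\]
where
\[
\mathcal C(y)=\inf\Big\{\int_0^1\big(L(\dot\varphi)+\gamma\varphi^2\big)ds:\
\varphi(0)=\zeta,\ \varphi(1)=y,\ |\dot\varphi|\le\bar v\Big\}
\]
and the infimum is over Lipschitz paths.
\end{thm}
\pf Multiply \eqref{mart} by $I_t$ and sum by parts. For every strategy,
\begin{equation}\label{id}
\E[\xi_T]=-\frac\lambda2z^2+z\,b(x)
-\E\Big[\frac{\eta-\lambda}2I_T^2+I_Tb(X_T)+\sum_{t<T}\hat f_{t+1}\Big].
\end{equation}

\emph{Upper bound.} Divide time into $O(\sqrt T)$ blocks of length
$O(\sqrt T)$. In a block of length $n$, the expected counts of the pairs
$(x,u)$ are nonnegative and sum to $n$. They violate each equation
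\eqref{bal} by at most one. By Hoffman (1952), the distance to a nonempty
polyhedron is at most the largest violation of its constraints times a
constant that depends only on the constraint matrix. The counts are
therefore within $O(1)$ of $n\nu$, for some $\nu\in\N$.

Let $\varphi$ start at $\zeta$ and have slope $\nu(v)$ on each rescaled
block. Then $|\E I_t-T\varphi(t/T)|\le C\sqrt T$. With Jensen's inequality,
\[
\E\sum_{t<T}\big(\hat f_{t+1}+\gamma(I_t/T)^2\big)
\ge T\,\mathcal C(\varphi(1))-C\sqrt T .
\]
The function $\mathcal C$ is convex, and $0$ is interior to its domain
$[\zeta-\bar v,\zeta+\bar v]$. So $\mathcal C(y)\ge\mathcal C(0)-C|y|$, and
the right side is at least $T\mathcal C(0)-C\E|I_T|-C\sqrt T$. Since
$(\eta-\lambda)i^2/2-C|i|$ is bounded below, \eqref{id} gives the upper
bound.

\emph{Lower bound.} Let $T$ be large, $n=\lceil T^{2/3}\rceil$ and
$\delta=n/T$. Take a path whose cost is within $\delta$ of $\mathcal C(0)$.
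Average it with the straight path from $\zeta$ to $0$, giving the latter the
weight $\delta\bar v/(\bar v-|\zeta|)$. Then compress time by the factor
$1-\delta$. The resulting path $\varphi$ has speed at most $\bar v$ and
reaches $0$ at time $1-\delta$. Its cost is $\mathcal C(0)+O(\delta)$,
because $L$ is Lipschitz.

Divide the first $T-n$ steps into blocks as above. On each block take
$\nu$ attaining $L$ at the average slope of $\varphi$. Write $\nu$ as a
mixture of vertices, and share the block among their basic policies in those
proportions, up to rounding. This schedule has $O(\sqrt T)$ pieces. By Lemma
\ref{sched}(1), $I_t-T\varphi(t/T)$ has $L^4$ norm $O(\sqrt T)$. By the same
lemma and the convexity of $L$, the expected running cost is at most
$T\mathcal C(0)+O(n)$.

In the last $n$ steps, use two basic policies with rates $\pm\bar v$. Choose
their durations so that the planned trade is within $O(1)$ of the point of
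$[-\bar vn,\bar vn]$ nearest to $-I_{T-n}$. These steps add a running cost
$O(n)$. Lemma \ref{sched}(1), applied conditionally, gives
\[
\E I_T^2\le Cn+2\E\big[\big((|I_{T-n}|-\bar vn)^+\big)^2\big]
\le Cn+\frac{2\E I_{T-n}^4}{(\bar vn)^2}=O(T^{2/3}).
\]
Substitution in \eqref{id} completes the proof. \eop

\section{The fair internalization premium}

Li proposes that a fair premium be positive and still leave internalization
profitable. The quantity to determine is thus the premium at which the
advantage ends. We write $V^{int}_T(x,z;\epsilon)$ for the internalizer's
value.

\subsection{The critical premium in a linear book}

Suppose the regular book is linear with $\lambda>0$, and $\eta>\lambda$.
Starting flat, the regular trader earns $O(T)$, by Theorem \ref{ac}. The
internalizer's book is nonlinear by Proposition \ref{lin}, and $K^{int}$
does not depend on $\epsilon$. So every fixed premium leaves the
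internalizer the same positive multiple of $T^2$ to leading order.

In this subsection $\bar v$ refers to the regular book. Let
$\kappa=\max\nu(k^+)=\max\nu(k^-)$, with maxima over $\N^{int}$, be the
largest rate of internalization on one side. It is positive, since some
element of $\N^{int}$ charges every action.

\begin{thm}\label{prem}
Let the regular book be linear with impact $\lambda>0$, and suppose
$\eta\ge\lambda\big(1+\kappa/(2\bar v)\big)$. Fix $|\zeta|<\bar v$ and
$p\ge0$, let $z=\zeta T$, and put
\[
p^*=\frac\lambda2\,(\bar v+|\zeta|).
\]
(1) If $p<p^*$, there is $c>0$ such that
$V^{int}_T(x,z;pT)-V^{reg}_T(x,z)\ge cT^2$ for all large $T$.\\
(2) If $p>p^*$, then $0\le V^{int}_T(x,z;pT)-V^{reg}_T(x,z)\le CT$.
\end{thm}

The critical premium $p^*T$ is $\lambda$ times $(\bar vT+|z|)/2$, the largest
position that can be reached and unwound at speed $\bar v$. Within the
stated range of $\eta$, it does not depend on how often internalization is
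possible.

\medskip
\pf By symmetry assume $\zeta\ge0$. Theorem \ref{ac} gives
$V^{reg}_T=-\lambda z^2/2+O(T)$.

(1) Randomize the regular action uniformly, internalize a sale whenever
possible, and never internalize a purchase. The invariant law has
$\nu(k^+)=0$ and $\nu(k^-)>0$. Hence some vertex of $\N^{int}$ has the same
two properties. Call its rate of internalized sales $k_0$.

Consider a schedule with three pieces. It buys at rate $\bar v$ without
internalizing, uses this vertex for $\delta T$ steps, and sells at rate
$\bar v$ without internalizing. For small $\delta>0$, the length of the first
piece can be chosen so that $z_T=O(1)$. On the middle piece the planned
inventory is $T\big((\bar v+\zeta)/2+O(\delta)\big)$. Throughout,
$\nu_t(m)=\lambda(\nu_t(v)-\nu_t(k))$, where $v$ is the total volume. Apply
Lemma \ref{sched}(2) with zero premium, and Lemma \ref{sched}(1) with
$g=|k|$. The schedule earns
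\[
-\frac\lambda2z^2+k_0\delta\big(p^*-p+O(\delta)\big)T^2+O(T).
\]
A small fixed $\delta$ proves (1).

(2) The left inequality is clear. Take any strategy of the internalizer.
Write $I_t=z+\Lambda_t+\Gamma_t$, where $\Gamma_t=\sum_{j\le t}k_j$ and
$\Lambda_t$ is the cumulative regular volume. Put
$S_\pm=\sum_{j\le T}k_j^\pm$ and $S=S_++S_-$. Equation \eqref{mart} holds for
the regular part of the volume. Summing by parts as in \eqref{id} gives
$\E[\xi_T]=-\lambda z^2/2+\E[Q]+O(T)$, where
\[
Q=-\lambda\sum_{t<T}I_tk_{t+1}-\frac{\eta-\lambda}2I_T^2-pTS .
\]
We bound $Q$ path by path. Set $Y_t=z/2+\Lambda_t-\Lambda_T/2$, so that
$I_t=Y_t+I_T/2+\Gamma_t-\Gamma_T/2$. We have
$\sum_t(\Gamma_t-\Gamma_T/2)k_{t+1}=-\frac12\sum_tk_{t+1}^2=O(T)$ and
$\Gamma_T^2\le S_+^2+S_-^2$. Maximizing over $I_T$ yields
\begin{equation}\label{Q}
Q\le-\lambda\sum_{t<T}Y_tk_{t+1}
+\frac{\lambda^2(S_+^2+S_-^2)}{8(\eta-\lambda)}-pTS+CT .
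\end{equation}

By Lemma \ref{dual} there is $D\ge0$ with $\E D^2\le CT$ such that, for all
$s\le t\le T$,
\[
|\Lambda_t-\Lambda_s|\le\bar v(t-s)+D,\qquad
\sum_{s<j\le t}k_j^\pm\le\kappa(t-s)+D .
\]
Use the first bound on $[0,t]$ and on $[t,T]$. With
$t_\pm=T/2\pm\Lambda_T/(2\bar v)$, it gives
\[
\pm Y_t\le\frac{z+\bar vT}2+D-\bar v\,|t-t_\pm| .
\]
By the second bound, the times within distance $h$ of $t_\pm$ carry at most
$2\kappa h+\kappa+D$ of the total $S_\mp$. Hence
\[
\sum_{t<T}|t-t_\pm|\,k^\mp_{t+1}
\ge\int_0^\infty(S_\mp-\kappa-D-2\kappa h)^+dh
\ge\frac{S_\mp^2-2(\kappa+D)S_\mp}{4\kappa}.
\]
Insert the last two displays in \eqref{Q} to obtain
\[
Q\le\big(C(1+D)-(p-p^*)T\big)S
+\Big(\frac{\lambda^2}{8(\eta-\lambda)}-\frac{\lambda\bar v}{4\kappa}\Big)
(S_+^2+S_-^2)+CT .
\]
The middle term is nonpositive by the condition on $\eta$. For the first,
use $S\le CT$ and the inequality $y-y'\le y^2/(4y')$, valid for $y'>0$. That
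term is at most $C(1+D)^2/(p-p^*)$. Therefore $\E[Q]\le CT$. \eop

\subsection{Implementation in the Binomial book}

We return to Subsection \ref{binom}. Let the regular trader and the
internalizer be both switching or both mixed. Define the break-even premium
\[
\epsilon_T^*=\inf\{\epsilon\ge0:V^{int}_T(x,0;\epsilon)=V^{reg}_T(x,0)\}.
\]

\begin{thm}\label{bin}
The Binomial book is nonlinear for each of the four traders, so Theorem
\ref{main} applies to each. If $\eta>0$, then for every fixed
$\epsilon\ge0$,
\[
\frac{V^{int}_T(x,0;\epsilon)-V^{reg}_T(x,0)}{V^{reg}_T(x,0)}
\longrightarrow\frac{\mathcal A^{reg}_\eta}{\mathcal A^{int}_\eta}-1>0
\qquad(T\to\infty).
\]
Also for $\eta>0$, there are $c,C>0$ with $cT\le\epsilon^*_T\le CT$ for all
large $T$.
\end{thm}
\pf Under any $\nu\in\N$ the spread has mean increment zero. So $\nu(m)$ is
also the mean increment of the bid, and the pushing policy gives
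$H(0)\ge\theta$.

Some shape $(\Delta+1,q^b,2,a)$ is reachable: at spread one, take the ask
queue and let neither queue fall. In that shape the trader can let the order
stand and buy two levels, which gives $2\Delta$ shares. The trader can also
take the order and then the old queue, which gives $2\Delta+1$ shares. Both
actions leave the same book. By Proposition \ref{lin}(2), all four books are
nonlinear.

Clearly $H^{int}\ge H^{reg}$. Let $a<0$ with $|a|<\theta/(2\bar v^{reg})$,
and let $\nu$ attain $H^{reg}(a)$. Then
$\nu(m)\ge\theta-2|a|\bar v^{reg}>0$. The bid rises only when an incoming buy
order is left standing, so this happens with frequency at least $\nu(m)$.
The internalizer can copy $\nu$ and sell one more share on each such
occasion. Hence
\[
H^{int}(a)\ge H^{reg}(a)+|a|\,\nu(m)>H^{reg}(a).
\]
For $\eta>0$ this gives $\mathcal A^{int}_\eta<\mathcal A^{reg}_\eta$, and the
limit follows from Corollary \ref{area}.

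At most $CT$ shares are internalized, so
$V^{int}_T(x,0;\epsilon)\ge V^{int}_T(x,0;0)-C\epsilon T$. This gives
$\epsilon^*_T\ge cT$. Conversely, the regular trader can copy any strategy of
the internalizer and omit the internalized trades. By \eqref{rew}, this loses
at most $(CT-\epsilon)\sum_t|k_t|$ on every path. Hence
$\epsilon^*_T\le CT$. \eop

All constants are explicit if stage (3) is omitted and both traders are
switching. Then every queue holds $\Delta$ shares, and Assumption \ref{as} is
checked as before, with $x_0=(\Delta,\Delta,\bar s,0)$. The regular volume
is
\[
v=2\Delta m+\Delta\big(\mathbf 1_{\{\iota=a\}}-\mathbf 1_{\{\iota=b\}}\big).
\]
Under any $\nu\in\N$ the two signals have the same frequency, which is at
most $\theta$, and $|\nu(m)|\le\theta$. So the regular book is linear, with
$\lambda=1/(2\Delta)$ and $\bar v=2\Delta\theta$. The pushing policy and its
mirror image can each be combined with full internalization on either side.
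Therefore $\kappa=\Delta\theta$ and
\[
K^{int}=\{(2\Delta\mu+k,\mu):|\mu|\le\theta,\ |k|\le\Delta\theta\},\qquad
H^{int}(a)=\theta\big(|1+2\Delta a|+\Delta|a|\big).
\]
Take $\eta=1/\Delta$, the cost of closing the position in the book. In
decreasing order of $a$, the three pieces of $H^{int}$ contribute $1/3$, $1$
and $1/2$ to $\Delta\theta^2G(\infty)$. Thus, for every fixed premium,
\[
V^{int}_T(x,0;\epsilon)=\frac3{11}\,\Delta\theta^2T^2+O(T),\qquad
V^{reg}_T(x,0)=O(T).
\]
The schedule \eqref{clock} is as follows.
\begin{center}
\begin{tabular}{|c|l|l|c|}
\hline
Duration & Price & Internalized trades & Inventory at the end\\
\hline
$2T/11$ & pushed up & purchases & $6\Delta\theta T/11$\\
$6T/11$ & pushed up & sales & $12\Delta\theta T/11$\\
$3T/11$ & pushed down & sales & $3\Delta\theta T/11$\\
\hline
\end{tabular}
\end{center}
Here $\eta=2\lambda\ge5\lambda/4$, so Theorem \ref{prem} applies. For
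$z=\zeta T$ with $|\zeta|<2\Delta\theta$, the critical premium is
\[
p^*T=\frac{\theta T}2+\frac{|z|}{4\Delta}\quad\text{ticks per share}.
\]

\section*{References}
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}\small
\item Abergel, F., Hur\'e, C. and Pham, H. (2020). Algorithmic trading in a
microstructural limit order book model. \emph{Quant. Finance} 20.
\item Almgren, R. and Chriss, N. (2000). Optimal execution of portfolio
transactions. \emph{J. Risk} 3.
\item Altman, E. and Gaitsgory, V. (1993). Control of a hybrid stochastic
system. \emph{Systems Control Lett.} 20.
\item Bayraktar, E. and Ludkovski, M. (2014). Liquidation in limit order
books with controlled intensity. \emph{Math. Finance} 24.
\item Busemann, H. (1947). The isoperimetric problem in the Minkowski plane.
\emph{Amer. J. Math.} 69.
\item Cont, R. and de Larrard, A. (2013). Price dynamics in a Markovian limit
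order market. \emph{SIAM J. Financial Math.} 4.
\item Cont, R., Stoikov, S. and Talreja, R. (2010). A stochastic model for
order book dynamics. \emph{Oper. Res.} 58.
\item Evans, L. C. (1989). The perturbed test function method for viscosity
solutions of nonlinear PDE. \emph{Proc. Roy. Soc. Edinburgh A} 111.
\item Gatheral, J. (2010). No-dynamic-arbitrage and market impact.
\emph{Quant. Finance} 10.
\item Gu\'eant, O. and Lehalle, C.-A. (2015). General intensity shapes in
optimal liquidation. \emph{Math. Finance} 25.
\item Hoffman, A. J. (1952). On approximate solutions of systems of linear
inequalities. \emph{J. Res. Nat. Bur. Standards} 49.
\item Horst, U. and Paulsen, M. (2017). A law of large numbers for limit
order books. \emph{Math. Oper. Res.} 42.
\item Huang, W., Lehalle, C.-A. and Rosenbaum, M. (2015). Simulating and
analyzing order book data: the queue-reactive model. \emph{J. Amer. Statist.
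Assoc.} 110.
\item Huberman, G. and Stanzl, W. (2004). Price manipulation and
quasi-arbitrage. \emph{Econometrica} 72.
\item Kl\"ock, F., Schied, A. and Sun, Y. (2017). Price manipulation in a
market impact model with dark pool. \emph{Appl. Math. Finance} 24.
\item Lee, M. (2026). Price manipulation in nonlinear transient impact
models: rigidity before memory and complete positivity after memory.
arXiv:2609.02447.
\item Lehalle, C.-A., Mounjid, O. and Rosenbaum, M. (2021). Optimal
liquidity-based trading tactics. \emph{Stoch. Syst.} 11.
\item Li, Q. (2014). Facilitation and internalization optimal strategy in a
multilateral trading context. arXiv:1404.7320.
\item Noble, P., Rosenbaum, M. and Souilmi, S. (2026). Bridging the reality
gap in limit order book simulation. arXiv:2603.24137.
\item Puterman, M. L. (1994). \emph{Markov Decision Processes}. Wiley.
\item Schneider, R. (2014). \emph{Convex Bodies: The Brunn--Minkowski
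Theory}, 2nd ed. Cambridge University Press.
\item Stoikov, S. (2018). The micro-price: a high-frequency estimator of
future prices. \emph{Quant. Finance} 18.
\item Tsaknaki, I.-Y., Macr\`i, A. and Lillo, F. (2026). Can reinforcement
learning efficiently discover price manipulation? arXiv:2607.06121.
\end{list}

\end{document}
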